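# On Constraint Sampling in Approximate Linear Programming: A Proof by Comparison of Volumes

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Farias and Van Roy (2004) showed that the approximate linear program for a Markov decision process can be replaced, at little cost in accuracy, by a program with a small random sample of its constraints. Their proof rests on Vapnik–Chervonenkis theory. We give a short, self-contained proof of their main theorem, with the same constants, for an arbitrary bounding set and for all optimal solutions of the sampled program at once. The sampling step uses only Markov's inequality and the way volume changes under scaling. A variant of the argument removes the logarithmic factor that multiplies the number of basis functions in the sample size.

*Key words:* Markov decision processes; approximate linear programming; constraint sampling; sample complexity

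## 1. Introduction

The linear programming approach to approximate dynamic programming (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003) leads to a program with few variables and one constraint per state-action pair. The main result of de Farias and Van Roy (2004), their Theorem 3.1, bounds the error caused by keeping only a random sample of these constraints. This paper proves that theorem from first principles. We first fix the setting, then describe the argument and its relation to earlier work.

### 1.1. Markov decision processes

Let $\mathcal S$ be a finite state space, with a finite action set $\mathcal A_x$ at each state $x$. The costs are $g_a(x)\ge0$, the transition probabilities are $P_a(x,y)$, and the discount factor is $\alpha\in(0,1)$. A policy $u$ has cost vector $g_u$ and transition matrix $P_u$, and we write $T_uJ=g_u+\alpha P_uJ$. Fix an optimal policy $u^*$. Its cost-to-go function $J^*$ is nonnegative and satisfies $J^*=T_{u^*}J^*$.

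Inequalities, absolute values, and positive parts $J^+=\max(J,0)$ of vectors are taken componentwise. For positive vectors $c$ and $V$, put
$$\|J\|_{1,c}=\sum_x c(x)|J(x)|,\qquad \|J\|_{\infty,1/V}=\max_x\frac{|J(x)|}{V(x)}.$$
We abbreviate $\{x\in\mathcal S: J(x)>t\}$ to $\{J>t\}$.

### 1.2. The linear programming approach

Let the columns of $\Phi$ be $K$ basis functions on $\mathcal S$, and let $c$ be a positive vector of state-relevance weights. The approximate linear program (ALP) in the variable $r\in\mathbb R^K$ is
$$\begin{aligned}&\text{maximize}&&c^T\Phi r\\&\text{subject to}&&(\Phi r)(x)\le g_a(x)+\alpha\sum_yP_a(x,y)(\Phi r)(y),\qquad x\in\mathcal S,\ a\in\mathcal A_x.\end{aligned}\tag{1}$$

### 1.3. Constraint sampling

Let $\mathcal X$ consist of $m\ge1$ state-action pairs drawn independently from a distribution $\psi$, and let $\mathcal N\subseteq\mathbb R^K$ be a fixed bounding set. The reduced linear program (RLP) maximizes $c^T\Phi r$ over those $r\in\mathcal N$ that satisfy the constraints of (1) indexed by $\mathcal X$. We do not assume that $\mathcal N$ is convex, that $\Phi$ has full rank, or that either program has a unique solution.

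### 1.4. Results of the analysis

The original proof bounds the *probability* that an RLP solution violates a random constraint, and then multiplies by the largest possible violation. Only the resulting bound on the *average violation* is used afterward. The average is much easier to control directly, because it changes little when the solution is perturbed, whereas the probability of violation can jump. This gives a proof in two parts.

(i) *Sample complexity of small average violation.* Suppose one point satisfies the sampled constraints but has a large average violation. Then the sample overlooks many sizable violations at every nearby point, and those points occupy a definite fraction of the available volume. The expected fraction of such points is exponentially small in $m$, so Markov's inequality shows that this is unlikely.

(ii) *Sample complexity of a good approximation.* The additional error of the RLP is at most a constant times the average violation. Together with (i), this gives the theorem.

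### 1.5. Literature review

Related work falls into two groups: analyses of sampled programs, and the sources of our technique.

In the first group, de Farias and Van Roy (2004) cite the sample bound for classes of finite VC dimension (Anthony and Biggs 1992; see also Blumer et al. 1989) and the dimension bound of Dudley (1978). Written out, that route needs a second independent sample, a symmetrization argument, the Sauer–Shelah lemma, and a bound on the VC dimension of half-spaces. Section 2 replaces all four. The deterministic estimates in §3 are a condensed form of theirs. Desai et al. (2012) work with average violation in a different program, the smoothed ALP, and analyze its sampled version through pseudo-dimension. Lakshminarayanan et al. (2018) obtain error bounds of another kind by taking linear combinations of constraints.

The main alternative to VC theory is the scenario approach (Calafiore and Campi 2005, Campi and Garatti 2008), which bounds the number of support constraints through Helly's theorem. It applies when $\mathcal N$ is convex and the optimizer is unique or selected by a suitable tie-breaking rule. In that special case it already gives a sample size of the order obtained in §4. It does not give the theorem in full: without convexity, the number of support constraints need not be bounded by the dimension (Grammatico et al. 2016). Our proof needs neither support constraints nor tie-breaking.

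In the second group, the use of a margin to compare nearby points is familiar in sampled optimization (Luedtke and Ahmed 2008, Lauer 2023). Here the margin appears only in the analysis, and the RLP is not tightened. Averaging over hypotheses and then applying Markov's inequality is the basic step of PAC-Bayesian analysis (Shawe-Taylor and Williamson 1997, McAllester 1999), which Herbrich and Graepel (2001) combine with margins and volume ratios. Shrinking a convex set toward one of its points is the device used by Blum and Kalai (1999) for universal portfolios. Carmon et al. (2023) use a related covering argument to control all empirical risk minimizers in convex problems. None of these tools is new. Our contribution is to show that they prove the constraint sampling theorem in a few lines, with no loss in hypotheses or constants.

### 1.6. Organization of the paper

Section 2 proves the sampling estimate, and §3 deduces the main theorem. Section 4, which is not needed for that proof, improves the sample size. Section 5 offers closing remarks.

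## 2. Sample complexity of small average violation

Let $\mathcal F\subseteq[-1,1]^{\mathcal S}$ be a nonempty set contained in an affine subspace of dimension at most $K$. We regard $f\in\mathcal F$ as a candidate solution and $f(x)\le0$ as its constraint at $x$. Let $\nu$ be a probability distribution on $\mathcal S$. The constraints are imposed on a random subset $Y\subseteq\mathcal S$, about which we assume only the following.

**Assumption 2.1.** *There is a scalar $n>0$ such that $\Pr\{Y\cap E=\emptyset\}\le e^{-n\nu(E)}$ for every $E\subseteq\mathcal S$.*

Let $C$ be the closed convex hull of $\mathcal F$, and let $k\le K$ be its dimension. Let $\lambda$ be $k$-dimensional volume on $C$, normalized so that $\lambda(C)=1$ (a point mass if $k=0$). For $f\in C$ and $t\in(0,1)$,
$$\lambda\{h\in C:\|h-f\|_\infty\le t\}\ \ge\ (t/2)^K.\tag{2}$$
Indeed, $C$ is convex and has diameter at most $2$ in the maximum norm. The set on the left therefore contains $f+\frac t2(C-f)$, which has measure $(t/2)^k$.

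**Theorem 2.1.** *Let $\eta,\delta\in(0,1)$, and let Assumption 2.1 hold with*
$$n\ge\frac3\eta\left(K\ln\frac6\eta+\ln\frac1\delta\right).\tag{3}$$
*Then, with probability at least $1-\delta$, every $f\in\mathcal F$ with $f\le0$ on $Y$ satisfies $\nu^Tf^+\le\eta$.*

**Proof.** Put $t=\eta/3$. Call $h\in C$ *deceptive* if the set $\{h>t\}$ has $\nu$-measure at least $t$ but misses $Y$. Let $D$ be the set of deceptive points. By Assumption 2.1, each fixed $h$ is deceptive with probability at most $e^{-nt}$. Integrating over $h$ gives $\mathrm E\,\lambda(D)\le e^{-nt}$.

Suppose some $f\in\mathcal F$ has $f\le0$ on $Y$ and $\nu^Tf^+>3t$. Since $f^+\le2t+1_{\{f>2t\}}$, we have $\nu\{f>2t\}>t$. Every $h\in C$ with $\|h-f\|_\infty\le t$ satisfies
$$\{f>2t\}\subseteq\{h>t\}\subseteq\{f>0\}.\tag{4}$$
The first set has measure greater than $t$ and the last misses $Y$, so $h$ is deceptive. Thus $\lambda(D)\ge(t/2)^K$ by (2). By Markov's inequality, this has probability at most $(2/t)^Ke^{-nt}$, which is at most $\delta$ by (3). □

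There are no measurability difficulties: $Y$ takes finitely many values, and for each of them $D$ is a Borel set.

## 3. Sample complexity of a good approximation

We recall the quantities that enter the theorem. Let $V:\mathcal S\to(0,\infty)$ be a Lyapunov function; no drift condition is imposed on it. Define
$$\beta_V=\max_x\frac{\alpha(P_{u^*}V)(x)}{V(x)},\qquad\mu_{u^*}^T=(1-\alpha)c^T(I-\alpha P_{u^*})^{-1},$$
the probability distributions
$$\mu_{u^*,V}(x)=\frac{\mu_{u^*}(x)V(x)}{\mu_{u^*}^TV},\qquad\psi_{u^*,V}(x,a)=\frac{\mu_{u^*,V}(x)}{|\mathcal A_x|},$$
and the constants
$$A=\max_x|\mathcal A_x|,\qquad R=\sup_{r\in\mathcal N}\|J^*-\Phi r\|_{\infty,1/V},\qquad\theta=\frac{1+\beta_V}{2}\,\frac{\mu_{u^*}^TV}{c^TJ^*}\,R.$$
As in the original, the statement presupposes that $\theta$ is defined and finite.

**Theorem 3.1** (de Farias and Van Roy 2004). *Let $\epsilon,\delta\in(0,1)$, and suppose that $\mathcal N$ contains an optimal solution $\tilde r$ of the ALP. Form the RLP from $m$ independent draws from $\psi_{u^*,V}$, where*
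$$m\ge\frac{16A\theta}{(1-\alpha)\epsilon}\left(K\ln\frac{48A\theta}{(1-\alpha)\epsilon}+\ln\frac2\delta\right).\tag{5}$$
*Then, with probability at least $1-\delta$, every optimal solution $\hat r$ of the RLP satisfies*
$$\|J^*-\Phi\hat r\|_{1,c}\le\|J^*-\Phi\tilde r\|_{1,c}+\epsilon\|J^*\|_{1,c}.\tag{6}$$

**Proof.** If $R=0$, then $\Phi\hat r=J^*$, so assume $R>0$. Write $P=P_{u^*}$, $\nu=\mu_{u^*,V}$, and $\eta=(1-\alpha)\epsilon/(4\theta)$. The constraint indexed by $(x,u^*(x))$ reads $b_r(x)\le0$, where
$$b_r=\Phi r-T_{u^*}\Phi r=(I-\alpha P)(\Phi r-J^*).$$
For $r\in\mathcal N$ we have $|b_r|\le R(V+\alpha PV)\le(1+\beta_V)RV$. Hence the functions
$$f_r(x)=\frac{b_r(x)}{(1+\beta_V)RV(x)},\qquad r\in\mathcal N,$$
take values in $[-1,1]$. They depend affinely on $r$, so they form a set $\mathcal F$ as in §2.

Let $Y=\{x:(x,u^*(x))\in\mathcal X\}$, so that $f_r\le0$ on $Y$ whenever $r$ is feasible for the RLP. Each draw falls in $\{(x,u^*(x)):x\in E\}$ with probability at least $\nu(E)/A$. Assumption 2.1 therefore holds with $n=m/A$, and (5) becomes
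$$n\ge\frac4\eta\left(K\ln\frac{12A}\eta+\ln\frac2\delta\right).$$
If $\eta<1$, this implies (3). Theorem 2.1 then shows that, with probability at least $1-\delta$,
$$\nu^Tf_r^+\le\eta\quad\text{for every $r$ feasible for the RLP.}\tag{7}$$
If $\eta\ge1$, then (7) always holds, because $f_r\le1$.

Assume (7). Since $|z|=z+2(-z)^+$ for real $z$,
$$\|J^*-\Phi\hat r\|_{1,c}=c^T(J^*-\Phi\hat r)+2c^T(\Phi\hat r-J^*)^+.$$
The vector $\tilde r$ is feasible for the RLP, so the first term is at most $c^T(J^*-\Phi\tilde r)\le\|J^*-\Phi\tilde r\|_{1,c}$. For the second term, note that $\Phi\hat r-J^*=(I-\alpha P)^{-1}b_{\hat r}$, and that $(I-\alpha P)^{-1}=\sum_{j\ge0}\alpha^jP^j$ has nonnegative entries. Consequently,
$$\begin{aligned}2c^T(\Phi\hat r-J^*)^+&\le2c^T(I-\alpha P)^{-1}b_{\hat r}^+=\frac{2}{1-\alpha}\,\mu_{u^*}^Tb_{\hat r}^+\\&=\frac{2(1+\beta_V)R\,\mu_{u^*}^TV}{1-\alpha}\,\nu^Tf_{\hat r}^+=\frac{4\theta\,c^TJ^*}{1-\alpha}\,\nu^Tf_{\hat r}^+\le\epsilon\|J^*\|_{1,c}.\end{aligned}$$
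Adding the two bounds gives (6). □

Optimality of $\hat r$ was used only through $c^T\Phi\hat r\ge c^T\Phi\tilde r$. On the same event, (6) therefore holds for every feasible point of the RLP whose objective value is at least that of $\tilde r$.

## 4. Removing the logarithmic factor

The proof of Theorem 2.1 uses a single margin $t$. Treating all margins at once gives a sharper estimate, still with one application of Markov's inequality.

**Lemma 4.1.** *In the setting of §2, let Assumption 2.1 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F$ with $f\le0$ on $Y$ satisfies*
$$\nu^Tf^+\le\frac2n\left(K\ln(4e)+\ln\frac2\delta\right).$$

**Proof.** For fixed $h\in C$, the sets $\{h>t\}$, $t\in\mathbb R$, form a finite chain. Let
$$q(h)=\nu\{x:h(x)>h(y)\text{ for all }y\in Y\}$$
be the measure of the largest member that misses $Y$. If $q(h)>p\ge0$, then $Y$ misses the smallest member of measure greater than $p$. That member does not depend on $Y$, so $\Pr\{q(h)>p\}\le e^{-np}$. It follows that
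$$\mathrm E\,e^{nq(h)/2}=1+\int_0^\infty\frac n2e^{np/2}\Pr\{q(h)>p\}\,dp\le2.$$
Integrating over $h$ and applying Markov's inequality, we find that, with probability at least $1-\delta$,
$$\int_Ce^{nq(h)/2}\,d\lambda(h)\le\frac2\delta.\tag{8}$$

Assume (8), let $f\in\mathcal F$ satisfy $f\le0$ on $Y$, and let $s\in(0,1)$. By (4) with $t=s/2$, every $h\in C$ with $\|h-f\|_\infty\le s/2$ has $q(h)\ge\nu\{f>s\}$. By (2), these points have $\lambda$-measure at least $(s/4)^K$. Restricting the integral in (8) to them and taking logarithms gives
$$\nu\{f>s\}\le\frac2n\left(K\ln\frac4s+\ln\frac2\delta\right).$$
Now integrate over $s\in(0,1)$, using $\int_0^1\nu\{f>s\}\,ds=\nu^Tf^+$ and $\int_0^1\ln(4/s)\,ds=\ln(4e)$. □

**Theorem 4.1.** *Theorem 3.1 remains true with (5) replaced by*
$$m\ge\frac{8A\theta}{(1-\alpha)\epsilon}\left(K\ln(4e)+\ln\frac2\delta\right).\tag{9}$$

**Proof.** In the notation of the proof of Theorem 3.1, condition (9) says that $n\ge(2/\eta)(K\ln(4e)+\ln(2/\delta))$. Lemma 4.1 thus gives (7) with probability at least $1-\delta$, and the rest of that proof is unchanged. □

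Since $4e<12$, the right side of (9) is at most half that of (5) whenever $\eta<1$. When $\eta\ge1$, the bound (6) holds for every sample.

## 5. Closing remarks

We have proved the constraint sampling theorem by bounding the average violation directly. Two points about the scope of the argument should be noted.

(i) We bypass the near-feasibility theorem of de Farias and Van Roy (2004, Theorem 2.1) and do not reprove it. That auxiliary result counts violations of every size and requires no bounding set. Our argument uses a bound on the size of the violations, which the main theorem already supplies through $\theta$.

(ii) The sampling distribution and the constant $\theta$ are the original ones. Any estimate of $\theta$ for a particular class of problems can therefore be inserted in (9). The distribution still depends on an optimal policy, and the present proof does not remove that limitation.
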